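# A Shared Component Can Be Detectable while Its Source Is Not: Sharp Fixed-Domain Thresholds for the Multi-output Gaussian Convolution Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—The regularized multi-output Gaussian convolution process (MGCP) selects sources by shrinking the amplitudes that link them to a target. Its guarantees depend on a convergence rate that is left unspecified. We determine how weak a link any method can find from noisy samples in a bounded subset of $\mathbb R^d$. We assume Gaussian kernels with known diagonal length-scales, a target with a component of its own, and finitely many identically distributed sources, at most one of them informative. The target has $n_t$ samples and each source has $n_t^{\nu+o(1)}$. Put $m=\lfloor\log n_t/\log\log n_t\rfloor$.

If the shared component is at least as smooth as the target's own in every coordinate, with equality in $k$ coordinates, the critical amplitude has order $m^{-(d+k)/4}$, and we find the exact limiting error probabilities. If it is rougher in some coordinate, two thresholds appear. The component can be detected down to squared amplitude $e^{-(\theta_{\rm det}+o(1))m}$, and its source can be identified down to $e^{-(\theta_{\rm sel}+o(1))m}$. The first exponent is explicit, and the second is the value of an extremal problem for polynomials. They differ exactly when $\nu$ is below an explicit constant. Between the thresholds, the component is detected with vanishing error, yet no selector asymptotically beats a blind guess. The lower bounds hold for all bounded designs, including sequential ones, and are attained on space-filling designs.

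**Index Terms**—Gaussian process, convolution process, source selection, negative transfer, fixed-domain asymptotics, lower bound.

## 1 Introduction

Multi-output Gaussian processes allow a sparsely observed target to borrow information from related sources. The convolution process is a common construction for this purpose, because each output can have its own length-scale. Since an unrelated source can harm prediction, the informative sources must be selected from the data.

Wang, Wang, Song, Kirby and Wu [1] link each source to the target through a separate Gaussian kernel and penalize the amplitudes of these kernels. They assume that the unpenalized estimator from $N$ observations converges at some rate $r_N$. Under conditions on the penalty, their Theorems 2 and 3 then give consistency and exact zeros for irrelevant sources.

Two issues remain. The first is the size of $r_N$. Process parameters in manufacturing range over bounded sets, so the natural limit has an increasingly dense design in a fixed domain. The observations then come from one analytic sample path, and their number is a poor guide to the information they carry.

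The second issue is that an amplitude plays two roles. It adds a component to the target's covariance, and it correlates that component with one source. The data may reveal the first effect without revealing the second. A consistent test for the component would then say nothing about which source to keep.

We settle both issues when at most one source is informative and the kernels are known. Our contributions are the following.

1. For a shared component at least as smooth as the target's own, we obtain the exact limiting errors of detection and selection.
2. For a rougher shared component, we obtain sharp exponential thresholds for both tasks, and a necessary and sufficient condition for them to differ.
3. We deduce limits on every uniform version of the guarantees in [1]. In particular, no uniform rate $r_N$ can be a positive power of $N$.

Section 2 reviews related work and states the model. Section 3 presents the thresholds, Section 4 evaluates them in one dimension, and Section 5 concludes. The appendices contain the proofs.

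## 2 Preliminaries

### 2.1 Related works

Penalized source selection for convolution processes is developed in [1] and, pair by pair, in [2]. Li and Kontar [3] relate negative transfer to the structure of the latent processes.

The closest asymptotic result is due to Qaqish, Banerjee and Li [4]. For a single output with a Gaussian kernel and noise, they show that the minimax rates for the variance and the length-scale are of order $m^{-d/2}$ and $m^{-(d+2)/2}$. Our results show that the variance rate carries over to the detection of a transfer amplitude only when the transfer kernel and the target's own kernel have the same length-scales.

For several outputs, Velandia et al. [5] treat likelihood estimation for a bivariate exponential covariance. Datta and Stein [6] relate consistent estimation of a regression slope between two random fields to their relative smoothness. Chen, Fan and Wang [7] compute the information at independence for finite designs in separable models. We know of no earlier fixed-domain selection threshold for the non-separable Gaussian convolution model.

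### 2.2 Multi-output Gaussian convolution process

For a positive diagonal matrix $\Lambda$ with entries $\Lambda_j$, write $|\xi|_\Lambda^2=\xi^T\Lambda\xi$ and
$$g_\Lambda(x)=\pi^{-d/4}(\det\Lambda)^{-1/4}\exp(-x^T\Lambda^{-1}x/2).$$
Let $Z_1,\dots,Z_q,Z_t$ be independent white noises on $\mathbb R^d$, with $q\ge2$ fixed. The sources and the target are
$$f_i=g_a*Z_i,\qquad f_t=g_c*Z_t+\sum_{i=1}^q\alpha_i\,g_b*Z_i. \tag{1}$$
This is the model of [1] with $\Lambda_{ii}=a$, $\Lambda_{it}=b$ and $\Lambda_{tt}=c$. We have rescaled the outputs, so that $\alpha_i=\alpha_{it}/\alpha_{tt}$.

Each source is observed $n$ times and the target $n_t$ times. The errors are independent and Gaussian, with a fixed positive variance for each output. Throughout,
$$n_t\to\infty,\qquad \frac{\log n}{\log n_t}\to\nu\in(0,\infty),\qquad m=\Big\lfloor\frac{\log n_t}{\log\log n_t}\Big\rfloor .$$
We use two conditions on the design.

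- **(D1)** All inputs lie in a fixed bounded set. They may be chosen sequentially.
- **(D2)** The inputs are nonrandom. For each output there is a fixed cube in which every subcube of side $(\log n_t)^{-3}$ contains at least a fraction $n_t^{-o(1)}$ of that output's inputs.

Regular grids satisfy (D2). The cubes of different outputs need not overlap.

### 2.3 Detection and selection

Let $P_\alpha$ be the law of the data and $e_i$ the $i$th unit vector. For an amplitude $\rho=\rho_{n_t}\in(0,1]$, define
$$\mathcal R_{\rm det}=\inf_{\rm tests}\{P_0(\text{reject})+P_{\rho e_1}(\text{accept})\},\qquad 
\mathcal R_{\rm sel}=\inf_{\hat\imath}\frac1q\sum_{i=1}^qP_{\rho e_i}(\hat\imath\ne i).$$
Blind guessing gives the values $1$ and $1-1/q$.

Procedures may use $a,b,c$, $\rho$ and the noise variances, so our lower bounds also apply when these are unknown. They also persist when further sources are present, informative or not, because such sources can be simulated and added to the data.

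## 3 Thresholds for Source Selection

### 3.1 A smooth shared component

Suppose that $b_j\ge c_j$ for every $j$. Let $J=\{j:b_j=c_j\}$ and $k=|J|$. For $(u,\omega)\in\mathbb R^d\times\mathbb R^J$, put
$$H_\Lambda(u,\omega)=\frac12\sum_{j=1}^d\frac{u_j^2}{\Lambda_j}+\frac12\sum_{j\in J}\Lambda_j\omega_j^2,\qquad 
\mathcal K=(2\pi)^{-d}\prod_{j\notin J}\sqrt{\frac{\pi b_j}{c_j(b_j-c_j)}},$$
and define
$$I_m=\mathcal K\,\operatorname{Vol}\{H_a\le\nu,\ H_c\le1\}\;m^{(d+k)/2}. \tag{2}$$

**Theorem 1.** *Suppose that $b_j\ge c_j$ for all $j$ and that $\rho\sqrt{I_m}\to h\in[0,\infty]$. Under (D1) and (D2),*
$$\mathcal R_{\rm det}\to2\Phi(-h/2),\qquad \mathcal R_{\rm sel}\to1-\int\Phi(z+h)^{q-1}\,d\Phi(z),$$
*where $\Phi$ is the standard normal distribution function. Under (D1) alone, these values bound the lower limits from below.*

The proof is in Appendix C. Formula (2) can be read as follows. Dense samples reveal a growing number of derivatives of each output. These describe its latent noise inside an ellipsoid of positions $u$ and frequencies $\omega$, of radius about $\sqrt m$. Information accumulates where the source and target ellipsoids overlap. In a coordinate with $b_j>c_j$, only bounded frequencies contribute, and a factor $\sqrt m$ is lost.

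The constant in (2) does not depend on the noise levels or on the size and position of the sampled regions.

### 3.2 A rough shared component

Now suppose that $b_j<c_j$ for some $j$. Define
$$\eta_0=\max_j\Big(1-\frac{b_j}{c_j}\Big),\qquad L(\eta)=\log\frac{1+\eta}{1-\eta},\qquad 
\theta_{\rm det}=L(\eta_0)=\log\Big(2\max_j\frac{c_j}{b_j}-1\Big).$$

The selection exponent comes from an extremal problem. Let $\mathcal L_\lambda$ consist of the functions $v=D^{-1}\log|p|^2$ on $\mathbb R^d$, where $D$ is a positive integer and $p\ne0$ is a complex polynomial of degree at most $\lambda D$. Put
$$v_\Lambda(\xi)=v(\xi)-|\xi|_\Lambda^2,\qquad \Delta(v)=\max v_b-\max v_c,$$
$$\Theta(\lambda,\nu)=\sup\{\Delta(v):\ v\in\mathcal L_\lambda,\ v_b\text{ has a maximizer with }|\xi|_a^2\le2\nu\}, \tag{3}$$
and $\theta_{\rm sel}=\Theta(1,\nu)$.

Here $p$ represents a differential filter applied to the target. The quantity $\Delta(v)$ measures how strongly the filter favors the shared component. The constraint requires the filtered component to peak at a frequency that the source data resolve.

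**Theorem 2.** *Suppose that $b_j<c_j$ for some $j$, and let $\rho^2=e^{-\theta m}$ with $\theta\ge0$ fixed.*

*(i) If $\theta>\theta_{\rm det}$, then $\mathcal R_{\rm det}\to1$ under (D1). If $\theta<\theta_{\rm det}$, then $\mathcal R_{\rm det}\to0$ under (D1) and (D2), and target data alone suffice.*

*(ii) If $\theta>\theta_{\rm sel}$, then $\mathcal R_{\rm sel}\to1-1/q$ under (D1). If $\theta<\theta_{\rm sel}$, then $\mathcal R_{\rm sel}\to0$ under (D1) and (D2).*

The proof is in Appendix E. The successful selector applies one narrow-band filter to each output and picks the source whose phase agrees with the target's.

To compare the exponents, let $J_*$ be the set of coordinates attaining $\eta_0$, and put
$$\nu_*=\min_{j\in J_*}\frac{a_jc_j}{b_j(2c_j-b_j)}=\frac1{1-\eta_0^2}\min_{j\in J_*}\frac{a_j}{c_j}.$$

**Theorem 3.** *Suppose that $b_j<c_j$ for some $j$. Then $\theta_{\rm sel}=\theta_{\rm det}$ if $\nu\ge\nu_*$, and $\theta_{\rm sel}<\theta_{\rm det}$ if $\nu<\nu_*$. Moreover,*
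$$\min\Big(1,\frac\nu{\nu_*}\Big)\theta_{\rm det}\ \le\ \theta_{\rm sel}\ \le\ \min_{0\le\eta\le\eta_0}\Big\{L(\eta)+2\nu\max_j\frac{[(1-\eta)c_j-b_j]_+}{a_j}\Big\}. \tag{4}$$

The proof is in Appendix F. Thus every detectable exponent $\theta<\theta_{\rm det}$ also permits selection exactly when $n\ge n_t^{\nu_*-o(1)}$. The required power can be arbitrarily large, since $\nu_*$ grows linearly with the source length-scale matrix $a$.

### 3.3 Consequences for regularized MGCP

The guarantees of [1] concern a fixed parameter value. The next result shows how far they can extend to weak sources, whatever penalty or algorithm is used.

**Corollary 1.** *Assume (D1).*

*(i) In the setting of Theorem 1, suppose that $P_0(\hat\alpha_1=0)\to1$. Then $P_{\rho e_1}(\hat\alpha_1=0)\to1$ whenever $\rho=O(m^{-(d+k)/4})$.*

*(ii) In the setting of Theorem 2, let $\theta>\theta_{\rm sel}$. Suppose that a selected set $\hat S$ satisfies $P_{\rho e_i}(i\in\hat S)\to1$ for every $i$. Then, under each $P_{\rho e_i}$, it contains all $q$ sources with probability tending to one.*

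*(iii) Suppose that $r_N(\hat\alpha-\alpha)$ is bounded in probability, uniformly over $\alpha\in[-1,1]^q$, where $N=qn+n_t$. Then $r_N=O(m^{(d+k)/4})$ in the smooth case, and $\log r_N\le(\theta_{\rm sel}/2+o(1))m$ in the rough case. In both cases $r_N\le N^{o(1)}$.*

Part (ii) says that below the selection threshold, a method that reliably keeps the informative source also keeps every irrelevant one. The proof is in Appendix G.

### 3.4 Origin of the methods

Reducing Gaussian-kernel data to Taylor coefficients is the central idea of [4]. Lemma 1 is a version for several outputs that retains the leading constant. We also use Mehler's formula, Karamata's Tauberian argument, and the localization of weighted polynomials in the spirit of Mhaskar and Saff [8]. The contiguity argument behind Corollary 1(i) is that of Leeb and Pötscher [9]. The new parts are the information formula (2), the thresholds of Theorem 2, and their separation.

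## 4 Worked Cases

All values in this section follow from the formulas above, with $d=1$.

### 4.1 Smooth and matched kernels

For $b>c$, formula (2) becomes
$$I_m=\Big(\frac{2b\min(\nu a,c)}{\pi c(b-c)}\Big)^{1/2}\sqrt m .$$
Source samples therefore stop adding leading-order information at $n=n_t^{c/a}$.

For $b=c$ and $\nu=1$, the area common to the two ellipses gives
$$I_m=\frac{4m}\pi\arctan\sqrt{\min(a/c,\,c/a)}.$$

### 4.2 The three regimes

Take $a=c=1$ and $n=n_t$, and vary only the transfer kernel.

| $b$ | Detection amplitude | Selection amplitude |
|---|---|---|
| $2$ | order $m^{-1/4}$ | order $m^{-1/4}$ |
| $1$ | order $m^{-1/2}$ | order $m^{-1/2}$ |
| $1/2$ | $3^{-(1+o(1))m/2}$ | $e^{-(\theta_{\rm sel}+o(1))m/2}$, with $\frac34\log3\le\theta_{\rm sel}\le1$ |

In the last row, a component with $\rho^2=e^{-1.05m}$ is detected with vanishing error, because $1.05<\log3$. Its source cannot be identified. Here $\nu_*=4/3$, so selection becomes possible with $n=n_t^{4/3}$.

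If $a=10$ instead, then $\theta_{\rm sel}\le0.1$ at $n=n_t$, while $\theta_{\rm det}$ remains $\log3$.

## 5 Conclusion

On a bounded domain, the weakest selectable source in model (1) is governed by the ordering of the transfer and target length-scales. A smooth shared component has a polylogarithmic threshold with an explicit constant. A rough one can be found at much smaller amplitudes, but it may be detected long before its source can be named.

Several questions remain open. Our matching procedures use known kernels and at most one informative source, so the cost of unknown length-scales and of competing informative sources is undetermined. For $\nu<\nu_*$, we characterize $\theta_{\rm sel}$ by (3) and bound it by (4), but give no closed form. Finally, $m$ grows very slowly, and we make no claim about the accuracy of the limits at small sample sizes.

## Appendix A: Reduction to Derivatives at One Point

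Constants $C$ do not depend on the sample sizes. Norms of functions are $L^2$ norms, and $\|\cdot\|_F$ is the Frobenius norm. Hats on functions of $\omega$ denote the unitary Fourier transform, so
$$\hat g_\Lambda(\omega)=\pi^{-d/4}(\det\Lambda)^{1/4}e^{-|\omega|_\Lambda^2/2}.$$

Let $V_M^\Lambda$ be the span of the derivatives $\partial^lg_\Lambda$ with $|l|\le M$. It has an orthonormal basis of real Hermite functions $h_l^\Lambda$, given by
$$\hat h_l^\Lambda(\omega)=(-\mathrm i)^{|l|}\,\hat g_\Lambda(\omega)\prod_j\frac{\mathrm{He}_{l_j}(\sqrt{2\Lambda_j}\,\omega_j)}{\sqrt{l_j!}}.$$
Let $T$ be the Fourier multiplier $\hat g_b/\hat g_c$. It maps $V_M^c$ onto $V_M^b$.

For $\lambda>0$, put $M_s=\lfloor\lambda\nu m\rfloor$ and $M_t=\lfloor\lambda m\rfloor$. Let $\mathcal E_\lambda$ be the experiment that reveals, without noise, the derivatives at $0$ of each source up to order $M_s$ and of the target up to order $M_t$. Equivalently, it reveals
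$$X_i(\chi)=Z_i(\chi)\quad(\chi\in V^a_{M_s}),\qquad Y(\phi)=Z_t(\phi)+\sum_i\alpha_iZ_i(T\phi)\quad(\phi\in V^c_{M_t}).$$
We extend these maps linearly to complex functions.

In Hermite coordinates, the $X_i$ are independent standard normal vectors, and
$$\operatorname{Cov}(X_i,Y)=\alpha_iA,\qquad \operatorname{Cov}(Y)=\mathrm{Id}+|\alpha|^2G, \tag{5}$$
where $A_{ll'}=\langle h_l^a,Th_{l'}^c\rangle$ and $G_{ll'}=\langle Th_l^c,Th_{l'}^c\rangle$. Bessel's inequality gives $\|A\|_F^2\le\operatorname{tr}G$.

**Lemma 1.** *The following hold uniformly over $\alpha\in[-1,1]^q$.*

*(i) Under (D1), if $\lambda>1$, the data can be simulated from $\mathcal E_\lambda$, without knowing $\alpha$, with total variation error $o(1)$.*

*(ii) Under (D1) and (D2), if $\lambda<1$, the vectors $X_i$ and $Y$ can be estimated with total mean squared error $O(n_t^{-\epsilon})$ for some $\epsilon>0$. The estimate of $Y$ uses only target data.*

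**Proof.** Let $f$ be one output and $n'$ its sample size. Gaussian moments give $\mathbb E(\partial^lf(0))^2\le C^{|l|+1}l!$. Hence the remainder $r_M$ of the Taylor expansion of order $M$ satisfies, on any fixed bounded set,
$$\mathbb E\sup|r_M|^2\le C^{M+1}/M!. \tag{6}$$
If $M$ is the order used for this output in $\mathcal E_\lambda$, then $M!=(n')^{\lambda+o(1)}$ and $C^M=(n')^{o(1)}$.

(i) Answer each query with the Taylor polynomial plus fresh noise. Condition on the latent processes. By the chain rule, the Kullback–Leibler divergence from the true data is at most $C$ times the sum over outputs of $n'\sup|r_M|^2$. By (6), its expectation tends to zero. Pinsker's inequality completes this part.

(ii) Fit a polynomial by least squares, with degree $M'$ equal to the order in $\mathcal E_2$. Let $e$ be its difference from the Taylor polynomial of order $M'$. The fit is an orthogonal projection of rank $O(m^d)$, so (6) gives
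$$\mathbb E\sum_{x\in\text{design}}e(x)^2=O(m^d).$$

Markov's polynomial inequality bounds $|\nabla e|$ on the cube of (D2) by $Cm^2\sup|e|$, with the supremum taken over that cube. Thus $|e|\ge\frac12\sup|e|$ on some subcube of side $(\log n_t)^{-3}$. Condition (D2) now gives $\mathbb E\sup|e|^2\le(n')^{-1+o(1)}$.

The monomial coefficients of a polynomial of degree $M'$ are at most $C^{M'}$ times its supremum on a fixed cube. This follows from Bernstein's growth bound in each variable and Cauchy's formula. So $\partial^lf(0)$ is estimated with root mean squared error $l!\,(n')^{-1/2+o(1)}$ for $|l|\le M$.

In one variable, the coefficient of $x^l$ in $\mathrm{He}_j(x)/\sqrt{j!}$, with $j=l+2s$, has modulus
$$\frac{\sqrt{j!}}{l!\,s!\,2^s}\le\frac{3^{j/2}}{\sqrt{l!}}.$$
Each Hermite coordinate is therefore a combination of the $\partial^lf(0)$ with coefficients at most $C^M/\sqrt{l!}$. Its root mean squared error is at most
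$$\sqrt{M!}\,(n')^{-1/2+o(1)}=(n')^{-(1-\lambda)/2+o(1)}.$$
There are $O(m^d)$ coordinates, which proves (ii). ∎

## Appendix B: Bounds for Hermite Functions

For $0<y<1$, put $\eta_y=(1-y)/(1+y)$. In one dimension, Mehler's formula states that
$$\sum_ly^l\,\hat h_l^\Lambda(\omega)\overline{\hat h_l^\Lambda(\omega')}=\sqrt{\frac{\Lambda}{\pi(1-y^2)}}\exp\Big\{-\frac\Lambda4\big[\eta_y(\omega+\omega')^2+\eta_y^{-1}(\omega-\omega')^2\big]\Big\}. \tag{7}$$

Put $\varrho_j=2c_j/b_j-1$. Integrate the diagonal of (7) against $T^2$ in each coordinate. Whenever all $\varrho_jy<1$, this gives
$$\sum_ly^{|l|}\|Th_l^c\|^2=\prod_j\big[(1-y)(1-\varrho_jy)\big]^{-1/2}. \tag{8}$$
The trace of $G$ is at most $y^{-M_t}$ times (8). Taking $y=e^{-1/M_t}/\max(1,\max_j\varrho_j)$ yields
$$\operatorname{tr}G\le Cm^{(d+k)/2}\quad\text{(smooth case)},\qquad \operatorname{tr}G\le Cm^{d/2}e^{\theta_{\rm det}M_t}\quad\text{(rough case)}. \tag{9}$$
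For $j\in J_*$, comparing coefficients in the one-dimensional form of (8) gives
$$\|Th^c_{Me_j}\|^2\ge\binom{2M}{M}4^{-M}\varrho_j^M\ge\frac{e^{\theta_{\rm det}M}}{2M+1}. \tag{10}$$

Next, (7) and the Cauchy–Schwarz inequality show that, for complex $\phi\in V_M^\Lambda$ and $0<\eta<1$,
$$|\hat\phi(\omega)|^2\le C\eta^{-d/2}\exp\{ML(\eta)-\eta|\omega|_\Lambda^2\}\,\|\phi\|^2. \tag{11}$$

**Lemma 2.** *Fix $\Lambda$.*

*(i) Fix $\lambda>0$. If $\hat\phi(\omega)=p(\omega/\sqrt D)\hat g_\Lambda(\omega)$, with $p\ne0$ of degree at most $\lambda D$, and $v=D^{-1}\log|p|^2$, then uniformly in $p$,*
$$\log\|\phi\|^2=D\max v_\Lambda+O(\log D)\qquad(D\to\infty).$$

*(ii) Fix $\lambda>1$. For unit vectors $\phi\in V_M^\Lambda$, the integral of $|\hat\phi|^2$ over $\{|\omega|^2_\Lambda>2\lambda M\}$ is uniformly exponentially small in $M$.*

**Proof.** (i) Use (11) with $M=\lceil\lambda D\rceil$ and $\eta=1/(2M)$. It gives $\sup|\hat\phi|^2\le CM^{d/2}\|\phi\|^2$. It also shows that the mass outside $|\omega|\le M$ is $o(\|\phi\|^2)$, so $\|\phi\|^2\le CM^d\sup|\hat\phi|^2$. Finally, $|\hat\phi(\omega)|^2$ is a fixed multiple of $\exp\{Dv_\Lambda(\omega/\sqrt D)\}$.

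(ii) Choose $\eta$ so small that $L(\eta)<2\lambda\eta$, and integrate (11). ∎

## Appendix C: Proof of Theorem 1

**Step 1: the information.** In this case $T$ is bounded. In one dimension, multiply the two Mehler kernels for $a$ and $c$ by $T(\omega)T(\omega')$. Integration in the variables $\omega\pm\omega'$ gives
$$\sum_{l,l'}x^ly^{l'}\langle h_l^a,Th_{l'}^c\rangle^2=\frac{2\sqrt{ab}}{\sqrt{(1-x^2)(1-y^2)(a\eta_x+c\eta_y+b-c)(a/\eta_x+c/\eta_y+b-c)}}.$$
For fixed $s,t>0$, with $x=e^{-s/m}$ and $y=e^{-t/m}$, this is asymptotic to
$$\frac{m\sqrt{ab}}{\sqrt{(cs+at)\{as+ct+2m(b-c)\}}}. \tag{12}$$

In $d$ dimensions, let $\mu_m$ put mass $m^{-(d+k)/2}\langle h_l^a,Th_{l'}^c\rangle^2$ at $(|l|/m,|l'|/m)$, for all $l,l'$. Its Laplace transform factors over the coordinates. By (12), it converges to
$$\prod_{j\in J}\sqrt{\frac{a_jc_j}{(c_js+a_jt)(a_js+c_jt)}}\ \prod_{j\notin J}\sqrt{\frac{a_jb_j}{2(b_j-c_j)(c_js+a_jt)}}=\mathcal K\int e^{-sH_a-tH_c}\,du\,d\omega.$$

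Weight the measures by $e^{-z_1-z_2}$ and map them to $[0,1]^2$ by $(z_1,z_2)\mapsto(e^{-z_1},e^{-z_2})$. All moments converge, so these finite measures converge weakly. The level sets of $H_a$ and $H_c$ are Lebesgue null. Hence
$$\|A\|_F^2=\mu_m([0,\lambda\nu]\times[0,\lambda])\,m^{(d+k)/2}\sim\lambda^{(d+k)/2}I_m. \tag{13}$$

**Step 2: the likelihood.** Suppose $h<\infty$. Put
$$h_\lambda=\lambda^{(d+k)/4}h,\qquad W_i=X_i^TAY/\|A\|_F.$$
Under $\alpha=\rho e_i$, the vector $z=(X_1,\dots,X_q,Y)$ has covariance $\mathrm{Id}+E$, given by (5). Boundedness of $T$, together with (9) and (13), gives
$$\|E\|_{\rm op}\to0,\qquad \|\rho^2G\|_F^2\le C\rho^4\operatorname{tr}G\to0,\qquad \|E\|_F^2\to2h_\lambda^2.$$
Expand the Gaussian density in the eigenvalues of $E$. Under $\alpha=0$, the likelihood ratio $\mathcal Z_i$ of $\rho e_i$ satisfies
$$\log\mathcal Z_i=\tfrac12(z^TEz-\operatorname{tr}E)-\tfrac14\|E\|_F^2+o_P(1)=h_\lambda W_i-\tfrac12h_\lambda^2+o_P(1). \tag{14}$$

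Under $\alpha=0$ and given $Y$, the $W_i$ are independent centered normals with variance $|AY|^2/\|A\|_F^2$. This ratio has mean one and variance at most $2\|A\|_{\rm op}^2/\|A\|_F^2\to0$. So $W\Rightarrow\mathcal N(0,\mathrm{Id})$. By Le Cam's third lemma [10, Ch. 6], $W\Rightarrow\mathcal N(h_\lambda e_i,\mathrm{Id})$ under $\rho e_i$.

The $\mathcal Z_i$ are uniformly integrable, because they and their limits in law are nonnegative with mean one. The optimal risks in $\mathcal E_\lambda$ are
$$\mathbb E_0\min(1,\mathcal Z_1)\qquad\text{and}\qquad 1-q^{-1}\mathbb E_0\max_i\mathcal Z_i.$$
They therefore converge to the values in the theorem, with $h_\lambda$ in place of $h$. These limits are attained by rejecting when $W_1>h_\lambda/2$ and by selecting the largest $W_i$.

If $h=\infty$, then under $\rho e_i$ the statistic $W_i$ has mean $\rho\|A\|_F\to\infty$. All other means, including those under $\alpha=0$, are zero. The variances are bounded because $\|\mathrm{Id}+E\|_{\rm op}$ is bounded. Thresholding $W_1$ at $\rho\|A\|_F/2$ and selecting the largest $W_i$ then have vanishing error.

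**Step 3: return to the data.** For $\lambda>1$, Lemma 1(i) transfers the lower bounds. For $\lambda<1$, the estimates of Lemma 1(ii) change each $W_i$ by $o_P(1)$, since $|X_i|$ and $|Y|$ are $O_P(m^{d/2})$. Let $\lambda$ tend to one from each side. ∎

## Appendix D: Properties of the Extremal Problem

**Lemma 3.** *(i) If $v\in\mathcal L_\lambda$ and $\xi$ maximizes $v_b$, then for $0\le\eta<1$,*
$$\Delta(v)\le\lambda L(\eta)+\sum_j\{(1-\eta)c_j-b_j\}\xi_j^2. \tag{15}$$

*(ii) On $(0,\infty)^2$, the function $\Theta$ is finite, nonnegative, nondecreasing in each argument, homogeneous of degree one, and continuous.*

*(iii) For each bounded set $B$ there is a constant $K$ with the following property. Let $v\in\mathcal L_\lambda$ and $\xi_1\in B$, with $\kappa=\max v_b-v_b(\xi_1)<\infty$. Let $\delta=1/r$ for an integer $r\ge2$. Then some $v'\in\mathcal L_{\lambda+K\delta}$ satisfies, for all $\xi$,*
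$$v'_b(\xi)\le v'_b(\xi_1)+\kappa-\tfrac\delta2|\xi-\xi_1|_b^2,\qquad \Delta(v')\ge(1-\delta)(\Delta(v)-\kappa)-K\delta. \tag{16}$$

**Proof.** (i) Write $v=D^{-1}\log|p|^2$. Apply (11) and Lemma 2(i) to $p(\omega/\sqrt{rD})^r\hat g_c(\omega)$. Take logarithms, divide by $rD$, and let $r\to\infty$. The result is
$$v_c(\xi)\le\max v_c+\lambda L(\eta)-\eta|\xi|_c^2,$$
which is also trivially true at $\eta=0$. Adding $|\xi|_c^2-|\xi|_b^2$ gives (15).

(ii) Monotonicity is immediate. The choice $v=0$ shows that $\Theta\ge0$, and (15) with $\eta=0$ shows that $\Theta<\infty$.

For rational $t>0$, the map $v\mapsto tv(\cdot/\sqrt t)$ is a bijection from $\mathcal L_\lambda$ to $\mathcal L_{t\lambda}$. It multiplies $\Delta$ by $t$ and the maximizers by $\sqrt t$. Hence $\Theta(t\lambda,t\nu)=t\Theta(\lambda,\nu)$. Together with monotonicity, this gives continuity, and then homogeneity for all $t>0$.

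(iii) Choose an integer $K_0\ge1$ with $K_0\ge2|\xi_1|_b^2$ throughout $B$. Put
$$s(\xi)=\xi_1^Tb(\xi-\xi_1),\qquad w=K_0\log\big[(1+s/K_0)^2\big]\in\mathcal L_{K_0}.$$
From $\log x\le x-1$ and the Cauchy–Schwarz inequality,
$$w\le2s+s^2/K_0\le2s+\tfrac12|\xi-\xi_1|_b^2.$$
Therefore $w_b(\xi)\le w_b(\xi_1)-\frac12|\xi-\xi_1|_b^2$. Also, $\max w_c-w_b(\xi_1)$ is bounded above uniformly over $\xi_1\in B$.

Take $v'=(1-\delta)v+\delta w$, which lies in $\mathcal L_{\lambda+K_0\delta}$. Since $v'_b=(1-\delta)v_b+\delta w_b$, the first inequality in (16) follows. The second follows from
$$\max v'_b\ge v'_b(\xi_1),\qquad \max v'_c\le(1-\delta)\max v_c+\delta\max w_c.\qquad ∎$$

## Appendix E: Proof of Theorem 2

We use the fact that $\mathcal N(0,\mathrm{Id}+E)$ and $\mathcal N(0,\mathrm{Id})$ merge in total variation when $\|E\|_F\to0$. This follows from the formula for their Kullback–Leibler divergence. Let $\Pi$ be the orthogonal projection onto $V^a_{M_s}$.

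**Step 1: detection.** If $\theta>\theta_{\rm det}$, choose $\lambda>1$ with $\lambda\theta_{\rm det}<\theta$. By (9), $\rho^2\operatorname{tr}G\to0$. The covariance perturbation in (5) satisfies
$$\|E\|_F^2\le2\rho^2\operatorname{tr}G+(\rho^2\operatorname{tr}G)^2\to0.$$
Lemma 1(i) gives $\mathcal R_{\rm det}\to1$.

If $\theta<\theta_{\rm det}$, choose $\lambda<1$ with $\lambda\theta_{\rm det}>\theta$, and take $j\in J_*$. The coordinate $Y(h^c_{M_te_j})$ is standard normal under $\alpha=0$. By (10), its variance grows exponentially in $m$ under $\rho e_1$. Reject when its estimate from Lemma 1(ii) exceeds $m$ in modulus. Both errors tend to zero.

**Step 2: impossibility of selection.** Let $\theta>\theta_{\rm sel}$. By continuity, choose $\lambda>1$ with $\Theta(\lambda,\lambda^3\nu)<\theta$.

In $\mathcal E_\lambda$, let $Q$ be the law under which the $X_i$ are independent standard normal vectors and $Y\sim\mathcal N(0,\mathrm{Id}+\rho^2G)$ is independent of them. This law does not depend on which source is informative. After whitening $Y$, the law under $\rho e_i$ has covariance $\mathrm{Id}+E$, where
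$$\|E\|_F^2=2\|\rho A(\mathrm{Id}+\rho^2G)^{-1/2}\|_F^2\le Cm^d\sup_{0\ne\phi\in V^c_{M_t}}\frac{\rho^2\|\Pi T\phi\|^2}{\|\phi\|^2+\rho^2\|T\phi\|^2}. \tag{17}$$
We claim that (17) tends to zero.

Suppose it does not. Along a subsequence, there are functions $\phi$ such that $\psi=T\phi$ satisfies
$$\|\psi\|=1,\qquad \|\Pi\psi\|^2\ge m^{-d-1},\qquad \|\phi\|^2\le m^{d+1}\rho^2.$$
Write $\hat\phi(\omega)=p(\omega/\sqrt m)\hat g_c(\omega)$ and $v=m^{-1}\log|p|^2\in\mathcal L_\lambda$. Lemma 2(i) gives
$$\max v_b=o(1),\qquad \Delta(v)\ge\theta-o(1).$$

The unit vector $\Pi\psi/\|\Pi\psi\|$ has inner product at least $m^{-(d+1)/2}$ with $\psi$. By Lemma 2(ii), its Fourier transform has exponentially small norm outside $\{|\omega|_a^2\le2\lambda^2\nu m\}$. So the integral of $|\hat\psi|^2$ over this set is at least $m^{-d-1}/4$ for large $m$. The set has volume $O(m^{d/2})$. Hence there is a point $\xi_1$ with
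$$|\xi_1|_a^2\le2\lambda^2\nu,\qquad \kappa=\max v_b-v_b(\xi_1)=o(1).$$

Apply Lemma 3(iii) with $\delta$ fixed. By (16), every maximizer of $v'_b$ is within $o(1)$ of $\xi_1$, and so eventually satisfies $|\xi|_a^2\le2\lambda^3\nu$. It follows that
$$\Theta(\lambda+K\delta,\lambda^3\nu)\ge(1-\delta)\theta-K\delta.$$
Letting $\delta\to0$ contradicts the choice of $\lambda$. This proves the claim.

All $q$ alternatives therefore merge with $Q$ in total variation. Lemma 1(i) gives $\mathcal R_{\rm sel}\to1-1/q$.

**Step 3: construction of a filter.** Let $\theta<\theta_{\rm sel}$. Choose $\lambda_1<1$ with $\Theta(\lambda_1,\lambda_1\nu)>\theta$, and an admissible function in (3) whose value exceeds $\theta$. Apply Lemma 3(iii) at its admissible maximizer $\xi_1$, with $\kappa=0$ and $\delta$ small. We obtain $\lambda\in(\lambda_1,1)$ and a fixed $v\in\mathcal L_\lambda$ such that
$$\Delta(v)>\theta,\qquad |\xi_1|_a^2\le2\lambda_1\nu,\qquad v_b(\xi)\le v_b(\xi_1)-\tfrac\delta2|\xi-\xi_1|_b^2. \tag{18}$$
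Inequality (15) with $\eta=0$ shows that $\xi_1\ne0$.

Replacing $(p,D)$ by $(|p|^2,2D)$, we may write $v=D^{-1}\log p^2$ with $p\ge0$ on $\mathbb R^d$. Put $r=\lfloor m/D\rfloor$ and $m'=rD$. Define $\phi$ in the complex span of $V^c_{M_t}$ by taking $\hat\phi(\omega)$ to be a positive multiple of
$$p(\omega/\sqrt{m'})^r\,\hat g_c(\omega),$$
normalized so that $\psi=T\phi$ has norm one. By Lemma 2(i),
$$\|\phi\|^2=e^{-m\Delta(v)+O(\log m)}=o(\rho^2). \tag{19}$$

The function $z\mapsto\hat\psi(\sqrt{m'}\xi_1+z)$ is proportional to
$$\exp\Big\{\frac{m'}2\big[v_b(\xi_1+z/\sqrt{m'})-v_b(\xi_1)\big]\Big\}.$$
Since $p(\xi_1)>0$, the function $v_b$ is smooth near $\xi_1$. By (18), the displayed function is at most $e^{-\delta|z|_b^2/4}$ and converges pointwise to a nondegenerate Gaussian. Dominated convergence gives
$$\|\psi-\chi_m\|\to0,\qquad \hat\chi_m(\omega)=\gamma(\omega-\sqrt{m'}\xi_1),$$
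for a fixed Gaussian function $\gamma$ of norm one.

The operator $\mathsf N=\frac12\sum_j(a_j\omega_j^2-a_j^{-1}\partial_{\omega_j}^2-1)$ has eigenfunctions $\hat h_l^a$ with eigenvalues $|l|$. Direct substitution gives
$$\big\|(\mathsf N-\tfrac12m'|\xi_1|_a^2)\hat\chi_m\big\|=O(\sqrt m).$$
By (18), $M_s-\frac12m'|\xi_1|_a^2\ge(\lambda-\lambda_1)\nu m-1$. Hence $\|\chi_m-\Pi\chi_m\|=O(m^{-1/2})$, and
$$\|\Pi\psi-\chi_m\|\to0. \tag{20}$$

**Step 4: selection by phase.** Put $\zeta_i=Z_i(\chi_m)$. These are independent centered complex Gaussian variables with $\mathbb E|\zeta_i|^2=1$. Because $\xi_1\ne0$,
$$\mathbb E\zeta_i^2=\int\hat\chi_m(\omega)\hat\chi_m(-\omega)\,d\omega\to0.$$
They therefore converge in law to independent standard circular Gaussians.

Let $U_i$ and $U_t$ be the estimates of $X_i(\Pi\psi)$ and $Y(\phi)$ from Lemma 1(ii). Under $\rho e_{i_0}$, relations (19) and (20) give
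$$U_i=\zeta_i+o_P(1),\qquad U_t/\rho=\zeta_{i_0}+o_P(1).$$
Select the index that minimizes $|\operatorname{Im}(U_t\overline{U_i})|$. After division by $\rho$, this quantity tends to zero in probability for $i=i_0$. For every other $i$, it converges in law to an almost surely positive variable. Thus $\mathcal R_{\rm sel}\to0$. ∎

## Appendix F: Proof of Theorem 3

The upper bound in (4) follows from (15) and the constraint $|\xi|_a^2\le2\nu$. At $\eta=\eta_0$, it gives $\theta_{\rm sel}\le\theta_{\rm det}$.

**Case $\nu<\nu_*$.** For small $s>0$, take $\eta=\eta_0-s$. Only coordinates in $J_*$ have $(1-\eta)c_j-b_j>0$, and there it equals $sc_j$. Since $L'(\eta_0)=2/(1-\eta_0^2)$, the expression in braces in (4) equals
$$\theta_{\rm det}-\frac{2s}{1-\eta_0^2}\Big(1-\frac\nu{\nu_*}\Big)+O(s^2).$$
For small $s$, this is strictly less than $\theta_{\rm det}$.

**Case $\nu\ge\nu_*$.** Choose $j\in J_*$ attaining $\nu_*$, and put
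$$v^{(M)}(\xi)=M^{-1}\log\big|\mathrm{He}_M(\sqrt{2c_jM}\,\xi_j)\big|^2\in\mathcal L_1.$$
By (10) and Lemma 2(i), $\Delta(v^{(M)})\ge\theta_{\rm det}-o(1)$ as $M\to\infty$.

A maximizer $\xi^{(M)}$ of $v^{(M)}_b$ lies on the $j$th axis. Applying (15) with $\eta=\eta_0+s$ gives
$$L(\eta_0)-o(1)\le L(\eta_0+s)-s\,c_j\big(\xi_j^{(M)}\big)^2.$$
Let $M\to\infty$ and then $s\downarrow0$. We obtain
$$\limsup_M|\xi^{(M)}|_a^2\le\frac{a_j}{c_j}L'(\eta_0)=2\nu_*.$$
For $\nu>\nu_*$, the functions $v^{(M)}$ are thus eventually admissible in (3), and $\theta_{\rm sel}=\theta_{\rm det}$. Continuity extends the equality to $\nu=\nu_*$.

Finally, for $\nu<\nu_*$, monotonicity and homogeneity give
$$\Theta(1,\nu)\ge\Theta(\nu/\nu_*,\nu)=\frac\nu{\nu_*}\Theta(1,\nu_*)=\frac{\nu}{\nu_*}\theta_{\rm det}.$$
This is the lower bound in (4). ∎

## Appendix G: Proof of Corollary 1

(i) Pass to a subsequence on which $\rho\sqrt{I_m}$ converges. By (14) and Le Cam's first lemma [10, Ch. 6], the law under $\rho e_1$ is contiguous to the null law in $\mathcal E_2$. Lemma 1(i) transfers contiguity to the data. Apply it to the event $\{\hat\alpha_1\ne0\}$.

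(ii) By Step 2 of Appendix E and Lemma 1(i), the laws $P_{\rho e_i}$ merge with one another in total variation. Each event $\{i\in\hat S\}$ therefore has probability tending to one under all of them. Intersect the $q$ events.

(iii) If $r_N\rho\to\infty$ along a subsequence, the largest coordinate of $\hat\alpha$ identifies the informative source with probability tending to one along it. Theorem 1 rules this out for $\rho=I_m^{-1/2}$. Theorem 2 rules it out for $\rho^2=e^{-\theta m}$ with any $\theta>\theta_{\rm sel}$. The last claim follows from $m=o(\log N)$. ∎
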